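\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\X}{\mathbf{X}^*}
\newcommand{\cA}{\mathcal{A}(X)}
\newcommand{\cC}{\mathcal{C}(X)}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Optimal Tranches under Distorted Probabilities]{Optimal Tranches under Distorted Probabilities:\\ A Proof by Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{distortion risk measures, risk sharing, Pareto optimal allocations, empirical distribution}
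\subjclass[2020]{91G05, 91G70, 91B32}

\begin{abstract}
Ludkovski and Young characterized the comonotone Pareto optimal allocations of a loss among $n$ agents with concave distortion risk measures and linear transaction costs. Provided that the agents' marginal costs of a sure loss are non-zero and of one sign, each layer of the loss must go to the agents who find it cheapest. We give a short, self-contained proof. Once the mean is subtracted, the main inequality follows by sorting a finite sample and applying the inequalities of Fatou and Jensen. We invoke neither the comonotone improvement theorem nor the subadditivity theorem for Choquet integrals. The loss may be any integrable random variable on any probability space.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

Reinsurance treaties and credit portfolios are commonly cut into layers, with different parties responsible for different layers. The theory of risk sharing explains when this is efficient. Suppose that $n\ge2$ agents must divide a total loss $X$, and that agent $i$ attaches the cost $V_i(Y_i)$ to a share $Y_i$. The divisions open to them form the set
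\[
\cA \triangleq \Big\{\Y=(Y_1,\dots,Y_n):\ \sum_{i=1}^n Y_i=X,\ \text{each } V_i(Y_i) \text{ is finite}\Big\}.
\]
One wants to identify the \emph{Pareto optimal} members of $\cA$, those at which lowering one agent's cost would force up the cost of another.

For expected utility, the question goes back to Borch~\cite{Borch} and Arrow~\cite{Arrow}. Jouini et al.~\cite{JST} used convex duality to obtain layered contracts for two agents with distortion risk measures and a bounded loss. Ludkovski and Young~\cite[Theorem 3]{LY} allowed any number of agents, unbounded losses and linear transaction costs. Their proof first replaces an arbitrary allocation by a comonotone one that is better in the convex order. This step rests on the improvement theorem of Landsberger and Meilijson~\cite{LM}, as extended to unbounded risks by Ludkovski and R\"uschendorf~\cite{LR}. Recent treatments of wider classes of preferences, such as \cite{GZ,LLW}, use the same reduction.

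A second line of work compares the group with a single representative agent, whose distortion is the minimum of the individual ones; see Boonen~\cite{Boonen} and Weber~\cite{Weber}. The shortest argument known to us is of this kind and appears, for bounded losses without transaction costs, in the appendix of \cite{Weber}. The minimum is concave, so its risk measure is subadditive, and this bounds the total cost from below. The difficulty then lies in the subadditivity theorem, which is quoted. For unbounded risks, that theorem is obtained from the integration theory of submodular set functions \cite[Theorem 6.3]{Denneberg}, or by representing the risk measure as a mixture of Average Values-at-Risk (AVaR) and proving a minimization formula for each of those \cite[Sections 4--5]{FSS}. See \cite{WWW} for non-monotone distortions.

This article proves the theorem of Ludkovski and Young, restated as Theorem~\ref{thm:main}, without quoting either the improvement theorem or the subadditivity theorem. We keep their hypotheses: the distortions are concave, the loss is integrable, and the marginal costs of a sure loss are non-zero and of one sign. Two steps make the proof short. First, we subtract the mean from each cost. What remains is the integral of a non-negative function, so gains and losses, and both signs of the marginal costs, are handled by one formula. Second, we prove the lower bound on a sample of $m$ scenarios, where it is a statement about sorting $m$ numbers. Fatou's lemma returns one side of the bound to the true distribution, and Jensen's inequality returns the other. No quantile function, stochastic order, dual representation or mixture formula appears. Atoms, unbounded losses and a jump of a distortion at zero need no separate treatment.

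Several ingredients are borrowed. The comparison with the minimum distortion is that of \cite{Boonen,Weber}. Lemmas~\ref{lem:cash} and~\ref{lem:layer} are standard and have counterparts in \cite{LY}; we prove each in a few lines. The statement of Lemma~\ref{lem:sample} is a form of the classical subadditivity theorem. Sorted samples were used for AVaR and spectral risk measures in \cite{Acerbi,AT}, and they give one of the proofs of the subadditivity of AVaR collected by Embrechts and Wang~\cite{EW}. That proof relies on a limit theorem for averages of order statistics. Our contribution is the observation that, after centering, the two one-sided inequalities of Fatou and Jensen make such a theorem unnecessary for every concave distortion. The weak law of large numbers for coin tossing is enough.

Section~\ref{sect:model} sets up the model and centers the costs. Section~\ref{sect:pareto} contains the proof. Section~\ref{sect:two} illustrates the result for an insurer and a buyer, and Section~\ref{sect:conclusion} sums up.

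\section{The Risk Sharing Model}\label{sect:model}

\subsection{Distortions and Loadings}

All random variables are real-valued and defined on an arbitrary probability space $(\Omega,\mathcal F,\P)$. Write $S_Y(t)=\P(Y>t)$. A \emph{distortion} is a non-decreasing concave function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its risk measure is
\begin{equation}\label{eq:H}
H_g(Y)=\int_\R\big[g(S_Y(t))-\one_{\{t<0\}}\big]\,dt .
\end{equation}
The choice $g(p)=p$ gives $\E Y$, and every distortion satisfies $g(p)\ge p$. A shift of $t$ shows that $H_g(Y+\beta)=H_g(Y)+\beta$ for $\beta\in\R$.

\begin{definition}
A {\rm loading} is a concave function $\psi:[0,1]\to[0,\infty)$ with $\psi(0)=\psi(1)=0$. For any random variable $Y$, set
\[
D_\psi(Y)=\int_\R\psi(S_Y(t))\,dt\in[0,\infty].
\]
\end{definition}

These functionals are among the distortion riskmetrics of \cite{WWW}. A loading is bounded, and it is continuous on $(0,1)$. The minimum of finitely many loadings is again a loading.

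\subsection{Objectives of the Agents}

As in \cite{LY}, agent $i$ has a distortion $g_i$ and cost parameters $b_i\ge0$ and $c_i\in\R$, and wishes to minimize
\[
V_i(Y)=(1+b_i)H_{g_i}(Y)+c_i\E Y .
\]
The marginal cost of a sure loss is $\kappa_i=1+b_i+c_i$, in the sense that $V_i(Y+\beta)=V_i(Y)+\kappa_i\beta$. We assume throughout that
\begin{equation}\label{eq:sign}
\kappa_i\kappa_j>0\qquad\text{for all } i,j,
\end{equation}
and denote the common sign by $\sigma\in\{-1,1\}$.

Following \cite{LY}, we take $X$ to be integrable; Remark~\ref{rem:mean} removes this assumption. Every share in an allocation $\Y\in\cA$ is then integrable. Indeed, finiteness of $H_{g_i}(Y_i)$ gives $\E Y_i^+<\infty$ for each $i$, and $Y_i^-\le X^-+\sum_{j\ne i}Y_j^+$.

\begin{definition}
An allocation $\X\in\cA$ is {\rm Pareto optimal} if no $\Y\in\cA$ satisfies $V_i(Y_i)\le V_i(X_i^*)$ for all $i$ with at least one strict inequality.
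\end{definition}

\begin{definition}
A {\rm sharing rule} is an $n$-tuple $\mathbf f=(f_1,\dots,f_n)$ of non-decreasing functions on $\R$ with $\sum_i f_i(x)=x$. The set $\cC$ of {\rm comonotone allocations} consists of the members of $\cA$ of the form $\mathbf f(X)=(f_1(X),\dots,f_n(X))$.
\end{definition}

The increments of the $f_i$ are non-negative and add up to the increment of $x$. Hence each $f_i$ is $1$-Lipschitz, with $f_i'\ge0$ and $\sum_i f_i'=1$ almost everywhere.

To center the costs, introduce the loadings
\[
\psi_i(p)=\frac{1+b_i}{|\kappa_i|}\,\big(g_i(p)-p\big).
\]
For $p\in[0,1]$ and integrable $Y$, the definitions give
\begin{equation}\label{eq:center}
\frac{(1+b_i)g_i(p)+c_ip}{|\kappa_i|}=\sigma p+\psi_i(p),
\qquad
\frac{V_i(Y)}{|\kappa_i|}=\sigma\E Y+D_{\psi_i}(Y).
\end{equation}
For integrable shares with sum $X$, the weighted total cost is therefore
\begin{equation}\label{eq:T}
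T(\Y)\triangleq\sum_{i=1}^n\frac{V_i(Y_i)}{|\kappa_i|}=\sigma\E X+\sum_{i=1}^nD_{\psi_i}(Y_i),
\end{equation}
and such shares belong to $\cA$ exactly when $T(\Y)<\infty$.

\section{Pareto Optimal Allocations}\label{sect:pareto}

Three lemmas prepare the theorem. The first turns Pareto optimality into a minimization problem.

\begin{lemma}\label{lem:cash}
An allocation $\X\in\cA$ is Pareto optimal if and only if it minimizes $T$ over $\cA$.
\end{lemma}

\begin{proof}
A Pareto improvement lowers $T$, so minimizers are Pareto optimal. Conversely, suppose $T(\Y)<T(\X)$. Adding to the $Y_i$ constants $\beta_i$ with sum zero changes $T$ by $\sigma\sum_i\beta_i=0$. Since $\kappa_i\neq0$, we can choose these constants so that $V_i(Y_i+\beta_i)=V_i(X_i^*)$ for $i\ge2$. Then $V_1(Y_1+\beta_1)<V_1(X_1^*)$, and $\X$ is not Pareto optimal.
\end{proof}

The second lemma evaluates a comonotone share layer by layer.

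\begin{lemma}\label{lem:layer}
If $\psi$ is a loading and $f:\R\to\R$ is non-decreasing and Lipschitz, then
\[
D_\psi(f(X))=\int_\R\psi(S_X(t))\,f'(t)\,dt .
\]
\end{lemma}

\begin{proof}
For $s$ outside the interval $f(\R)$, the probability $\P(f(X)>s)$ is $0$ or $1$, where $\psi$ vanishes. The substitution $s=f(t)$ thus gives
\[
D_\psi(f(X))=\int_\R\psi\big(\P(f(X)>f(t))\big)f'(t)\,dt .
\]
Wherever $f'(t)>0$, the events $\{f(X)>f(t)\}$ and $\{X>t\}$ coincide.
\end{proof}

The third lemma controls all other allocations, and it is the heart of the proof.

\begin{lemma}\label{lem:sample}
If $\psi$ is a loading and $X=Y_1+\dots+Y_n$, then $D_\psi(X)\le\sum_iD_\psi(Y_i)$.
\end{lemma}

\begin{proof}
Draw scenarios $\omega_1,\dots,\omega_m$ independently from $\P$. For a random variable $Y$, let $S^m_Y(t)$ be the fraction of these scenarios in which $Y>t$, and put $D^m(Y)=\int_\R\psi(S_Y^m(t))\,dt$. The weights $w_k=\psi(\frac km)-\psi(\frac{k-1}m)$ are non-increasing in $k$, by concavity. If $y_1\ge\dots\ge y_m$ are the sampled values of $Y$, then
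\[
D^m(Y)=\sum_{k=1}^{m-1}\psi\big(\tfrac km\big)(y_k-y_{k+1})=\sum_{k=1}^mw_ky_k=\max_\pi\sum_{k=1}^mw_kY(\omega_{\pi(k)}).
\]
Here $\pi$ runs over permutations, and the last equality holds because exchanging two values that are out of order never lowers the sum. As a maximum of linear functionals, $D^m$ satisfies $D^m(X)\le\sum_iD^m(Y_i)$.

For fixed $t$, the variable $S_Y^m(t)$ is the frequency of success in $m$ independent trials with success probability $S_Y(t)$. Jensen's inequality and the weak law of large numbers give, respectively,
\[
\E\,\psi(S_Y^m(t))\le\psi(S_Y(t))
\qquad\text{and}\qquad
\lim_{m\to\infty}\E\,\psi(S_Y^m(t))=\psi(S_Y(t)).
\]
(Continuity of $\psi$ at the endpoints is not needed: if $S_Y(t)\in\{0,1\}$, then $S_Y^m(t)=S_Y(t)$ almost surely.) Now integrate over $t$. Since $\psi\ge0$, Tonelli's theorem and Fatou's lemma apply, and
\[
D_\psi(X)\le\liminf_{m\to\infty}\E D^m(X)\le\liminf_{m\to\infty}\sum_{i=1}^n\E D^m(Y_i)\le\sum_{i=1}^nD_\psi(Y_i).\qedhere
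\]
\end{proof}

We can now prove Theorem 3 of \cite{LY}. Its condition concerns derivatives of Lipschitz functions, so it is understood to hold for Lebesgue-almost every $t$.

\begin{theorem}[Ludkovski and Young]\label{thm:main}
Let $X$ be integrable and assume \eqref{eq:sign}. An allocation $\mathbf f^*(X)\in\cC$ is Pareto optimal in $\cA$ if and only if, for almost every $t\in\R$,
\begin{equation}\label{eq:opt}
\sum_{i\in\cI(t)}(f_i^*)'(t)=1\qquad\text{and}\qquad(f_i^*)'(t)=0\ \text{ for } i\notin\cI(t),
\end{equation}
where
\[
\cI(t)=\argmin_{k=1,\dots,n}\ \frac{(1+b_k)g_k(S_X(t))+c_kS_X(t)}{|1+b_k+c_k|}.
\]
Such an allocation exists whenever $\cA$ is non-empty.
\end{theorem}

\begin{proof}
We may suppose that $\cA$ is non-empty. Let $\psi=\min_i\psi_i$, which is a loading. By \eqref{eq:center}, $\cI(t)$ is the set of $i$ with $\psi_i(S_X(t))=\psi(S_X(t))$. By \eqref{eq:T} and Lemma~\ref{lem:sample}, every $\Y\in\cA$ satisfies
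\begin{equation}\label{eq:lower}
T(\Y)\ge\sigma\E X+\sum_{i=1}^nD_\psi(Y_i)\ge\sigma\E X+D_\psi(X)\triangleq T^*.
\end{equation}
In particular, $T^*$ is finite. By \eqref{eq:T}, Lemma~\ref{lem:layer} and $\sum_if_i'=1$, every sharing rule $\mathbf f$ satisfies
\[
T(\mathbf f(X))=T^*+\sum_{i=1}^n\int_\R\big[\psi_i(S_X(t))-\psi(S_X(t))\big]f_i'(t)\,dt .
\]
The integrands are non-negative, so $T(\mathbf f(X))=T^*$ if and only if $\mathbf f$ satisfies \eqref{eq:opt} almost everywhere. One sharing rule that does so is
\begin{equation}\label{eq:ladder}
f_i(x)=\int_0^x\one_{\{i=\min\cI(t)\}}\,dt .
\end{equation}
Its shares are integrable and have finite total cost $T^*$, so they form an allocation in $\cC$. Hence $T^*$ is the minimum of $T$ over $\cA$, and Lemma~\ref{lem:cash} completes the proof.
\end{proof}

In economic terms, $\psi_i(S_X(t))$ is the surcharge that agent $i$ asks for carrying the layer of the loss at height $t$, and each layer is awarded to a lowest bidder. The reduction to comonotone allocations, from which \cite{LY} starts, now comes out as a consequence.

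\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, for every $\Y\in\cA$ there is a Pareto optimal $\X\in\cC$ with $V_i(X_i^*)\le V_i(Y_i)$ for all $i$.
\end{corollary}

\begin{proof}
Add to the functions \eqref{eq:ladder} constants with sum zero, chosen so that agents $2,\dots,n$ have the same costs as under $\Y$. The total cost is still $T^*\le T(\Y)$, so agent $1$ is no worse off.
\end{proof}

\begin{remark}
Every proof of Theorem~\ref{thm:main} must establish or quote some form of Lemma~\ref{lem:sample}. Take $g_i=g$ and $b_i=c_i=0$ for all $i$, with $H_g(X)$ finite. The theorem then says that $(X,0,\dots,0)$ is Pareto optimal. By Lemma~\ref{lem:cash}, this is the inequality $H_g(X)\le\sum_iH_g(Y_i)$ on $\cA$.
\end{remark}

\begin{remark}\label{rem:mean}
The proof in \cite{LY} uses integrability, but the model also makes sense in one further case. If $c_j=0$ for some $j$ and the term $c_j\E Y_j$ is dropped, then $\cA$ can be non-empty with $\E X=-\infty$. The characterization \eqref{eq:opt} remains true in this case; we make no claim about existence.

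To see this, note that $\sigma=1$ and that Lemma~\ref{lem:cash} did not use integrability. Put $\gamma_i(p)=p+\psi_i(p)$ and $\gamma=\min_i\gamma_i$. The function $\gamma$ is concave and $\gamma\le g_j\le1=\gamma(1)$, so $\gamma$ is a distortion and $H_\gamma$ is monotone. Given $\Y\in\cA$, apply \eqref{eq:lower} to the integrable shares $Y_i^N=\max(Y_i,-N)$ and their sum. This yields $T(\Y^N)\ge H_\gamma(\sum_iY_i^N)\ge H_\gamma(X)$. Letting $N\to\infty$ gives $T(\Y)\ge H_\gamma(X)$.

Next let $\mathbf f(X)\in\cC$, normalized by cash transfers so that all $f_i(0)=0$. The substitution of Lemma~\ref{lem:layer}, made in the absolutely convergent integrals that define the $V_i$, gives
\[
T(\mathbf f(X))=\int_\R\Big[\sum_{i=1}^n\gamma_i(S_X(t))f_i'(t)-\one_{\{t<0\}}\Big]dt .
\]
If \eqref{eq:opt} holds almost everywhere, this equals $H_\gamma(X)$, so $\mathbf f(X)$ minimizes $T$. Otherwise \eqref{eq:opt} fails on a bounded set of positive measure. Using the slopes of \eqref{eq:ladder} on that set changes each share by a bounded amount and strictly lowers $T$.
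\end{remark}

\section{The Case of Two Agents}\label{sect:two}

The insurance model of \cite[Section 5.2]{LY} shows why the sign $\sigma=-1$ has to be covered. Agent $1$ is an insurer who pays $f(X)$ in return for the premium $(1+\theta)\E f(X)$, and agent $2$ is the buyer. The parameters are $c_1=c_2=-(1+\theta)$, $b_2=0$ and $0<b_1<\theta$. Both $\kappa_1=b_1-\theta$ and $\kappa_2=-\theta$ are negative, so neither $V_i$ is an increasing functional. The loadings are nevertheless of the usual kind:
\[
\psi_1(p)=\frac{1+b_1}{\theta-b_1}\big(g_1(p)-p\big),\qquad\psi_2(p)=\frac1\theta\big(g_2(p)-p\big).
\]
The insurer covers the layers at which $\psi_1(S_X(t))<\psi_2(S_X(t))$, and the buyer retains those at which the reverse strict inequality holds.

\begin{example}
Let $g_1(p)=1-(1-p)^2$, $g_2(p)=1-(1-p)^3$, $\theta=1$ and $b_1=1/5$. Then $\psi_1(p)=\frac32p(1-p)$ and $\psi_2(p)=(2-p)p(1-p)$. The insurer is cheaper for $0<p<\frac12$, and the buyer is cheaper for $\frac12<p<1$. If $X$ is exponential with mean $1$, the comonotone Pareto optimal indemnities are exactly $(X-\ln2)_+$ plus a constant.
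\end{example}

\section{Summary and Conclusions}\label{sect:conclusion}

For concave distortions and marginal costs that are non-zero and of one sign, the optimality of tranches follows from three elementary facts. Cash transfers reduce Pareto optimality to minimizing a total cost. A change of variable computes that cost for comonotone allocations. Sorting a sample shows that no allocation does better than the cheapest assignment of layers.

The last step compares total costs only, which is why the agent-by-agent improvement in convex order can be left out. We have not treated the other problems studied in \cite{LY}, in which all $\kappa_i$ vanish or a regulator constrains the shares. In those settings cash transfers are ineffective or restricted, and Lemma~\ref{lem:cash} does not apply as stated.

\end{document}
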